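# Approximating the Traveling Tourist Problem within (1+o(1)) ln n is W[1]-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The traveling tourist problem asks for a shortest closed walk in an unweighted $n$-vertex graph that visits every vertex or one of its neighbors. Guha and Khuller approximate it within $2\ln\Delta+O(1)$, where $\Delta$ is the maximum degree, by walking around a connected dominating set. We ask whether the factor 2 can be removed completely.

A greedy algorithm with look-ahead achieves $(1+\epsilon)\ln\Delta+O(1)$ in time $n^{O(1/\epsilon)}$. We prove that the limit is not attained unless FPT = W[1]. That collapse follows from any polynomial time algorithm with ratio $(1+o(1))\ln n$, where the $o(1)$ term vanishes at a computable rate. For randomized algorithms we prove an equivalence: such an algorithm exists if and only if Clique has a randomized fixed-parameter algorithm.

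The main tool is a reduction from Clique to Set Cover that has gap $(1-o(1))\ln n$ and a fixed polynomial running time. We also show that trees behave differently from walks. For unweighted connected domination of a specified subset, we improve the ratio from $2\ln\Delta+O(1)$ to $\ln\Delta+O(\ln\ln\Delta)$.

## 1 Introduction

The *traveling tourist problem* is the following. A walk in a graph *sees* a vertex if it stops at that vertex or at one of its neighbors. A *tour* is a closed walk that sees every vertex, and we want a tour with the fewest edges.

Guha and Khuller [8] give a $\ln\Delta+3$ approximation for the connected dominating set problem. Traversing a spanning tree of their solution gives a tour within twice this factor. Another of their algorithms shows that a greedy rule, which fails when it scans single vertices, succeeds when it may look one vertex ahead.

How far ahead does the tourist have to look in order to recover the factor 2? The natural expectation is that some polynomial time algorithm achieves $(1+o(1))\ln n$, as is the case for set cover and for connected dominating sets. We show that the existence of such an algorithm is a question about cliques.

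### 1.1 Our Results

We begin with a simple algorithm that looks $r$ steps ahead and has ratio $(1+O(1/r))\ln\Delta+13$. It spends its time searching for a walk with $r$ stops that sees many new vertices. Our main result is that this search cannot be avoided.

* A polynomial time algorithm with ratio $(1+o(1))\ln n$ implies FPT = W[1].
* A randomized polynomial time algorithm with this ratio exists *if and only if* Clique has a randomized fixed-parameter algorithm.

Here and below, $o(1)$ terms in ratios are effective (see Section 1.2). Both statements are proved in Theorem 5.9. We do not know whether the converse holds for deterministic algorithms.

Thus, if FPT ≠ W[1], the constants $c$ for which ratio $(c+o(1))\ln n$ is achievable in deterministic polynomial time form the *open* interval $(1,\infty)$. This cannot be proved by an NP-hardness reduction unless NP has quasi-polynomial algorithms, since $\ln\Delta+O(1)$ is achievable in quasi-polynomial time. To our knowledge, the earlier lower bounds for the tourist are those inherited from set cover [3, 6], which exclude leading constants below 1.

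The hardness proof multiplies two gaps. The first is a gap of $1+k^{-4}$ that comes from the difficulty of finding a $k$-clique. The second is the logarithmic gap of set cover. We need the second gap with a relative loss below $k^{-4}$, from the same Clique instance, and in a running time whose exponent does not depend on $k$. The NP-hardness reductions [3, 19] do not give this, because their exponent grows as the loss shrinks. We therefore give a new reduction from Clique to Set Cover. As a by-product, unless FPT = W[1], set cover on a universe $U$ has no polynomial time approximation within $\ln|U|-C\sqrt{\ln|U|}\,(\ln\ln|U|)^2$, for an absolute constant $C$.

Finally, we consider unweighted connected domination of a specified subset. Let $\delta\le\Delta+1$ be the largest number of specified vertices that one vertex dominates. Guha and Khuller [8] obtain about $2.644\ln\delta$, and Wu, Xu and Chen [23] obtain $2\ln\delta+O(1)$. We give a polynomial time algorithm with ratio $\ln\delta+2\ln\ln\delta+O(1)$. So among the unweighted problems considered here, the obstruction arises only for walks.

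### 1.2 Preliminaries

Graphs are simple and unweighted. We write $N[v]$ for the closed neighborhood of $v$, $H$ for the harmonic function, and $[k]$ for $\{1,\dots,k\}$. The length of a shortest tour is $OPT$, which is infinite for a disconnected graph. We ignore the trivial case in which one vertex dominates the graph. A tour then has at least two stops, and its length equals its number of stops.

The Clique problem asks whether a graph $\Gamma$ on $N$ vertices has a clique of size $k$. A *fixed-parameter* algorithm solves it in time $f(k)N^{O(1)}$ for a computable $f$. A deterministic one exists exactly when FPT = W[1] [4]. Randomized algorithms must succeed with probability at least $2/3$.

An algorithm has ratio $(1+o(1))\ln n$ if there is a computable function $n_0$ such that, for every integer $i\ge1$, its ratio is at most $(1+1/i)\ln n$ whenever $n\ge n_0(i)$. Any explicit bound, such as $\ln n+100\ln n/\ln\ln\ln n$, qualifies.

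We use two classical facts. Steiner trees can be approximated within a factor 2 [14]. The greedy set cover has size at most $H(\delta)$ times that of any fractional cover, if all sets have size at most $\delta$ [18].

### 1.3 Applications and Related Work

Tourist tours were used by Paul and Miller [21] to test the nodes of a network. They are also studied as watchman's walks [5], and Frei et al. [7] treat a continuous version.

Guruswami and Ren [10], and independently Lin and Zheng [16], show that approximating Set Cover within a factor of order $\log n/\log\log n$ is W[1]-hard. Their theorems hold for a bounded optimum, which ours does not. We need the exact leading constant, which theirs do not give.

Several of our techniques are borrowed.

* The sampling argument of Section 3 adapts one that Karthik, Lee and Manurangsi [13] give for maximum coverage.
* Section 4 uses filtering in the spirit of Lin and Vitter [17].
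* Section 5.1 combines the low-degree extension of the input [2], vector-valued linear encodings of a witness [9, 15], and low-degree testing [1, 11, 22].
* Section 5.2 follows Feige's reduction [6, 19], with partition systems built by the splitting method of Naor, Schulman and Srinivasan [20].
* The pieces in Section 5.3 combine Feige's hypercube gadget with an error-correcting code, as in [12].

## 2 Algorithm I

Initially all vertices are white. The *yield* of a walk is the number of white vertices it sees. The algorithm has an integer parameter $r\ge100$. It performs the following steps for each guess $L=2,\dots,2n$ of $OPT$, and returns the shortest tour found.

**Step 1.** Let $j=\min(r,L)$. While more than $L$ vertices are white, choose a walk with $j$ stops whose yield is at least $1-1/r$ times the largest possible. Color the vertices it sees gray.

**Step 2.** Find a 2-approximate Steiner tree that spans the endpoints of the chosen walks and the remaining white vertices.

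**Step 3.** The walks and the tree form a connected multigraph whose odd degree vertices all lie on the tree. Duplicate a subset of the tree edges to make all degrees even, and take an Euler tour.

**Theorem 2.1** *Algorithm I finds a tour of length at most $\big((1+\frac{8}{r-1})\ln\Delta+13\big)\cdot OPT$.*

*Proof:* Let $L=OPT$, and suppose Step 1 chooses $s$ walks. Step 2 has at most $2s+L$ terminals, and the optimal tour sees each of them. So some tree with at most $2s+2L$ edges spans them. The tree we find has at most $4(s+L)$ edges, and our tour has length at most
$$s(j-1)+8(s+L)=s(j+7)+8L .$$

The optimal tour contains $L$ cyclic windows of $j$ consecutive stops, and every vertex is seen by at least $j$ of them. Hence each iteration multiplies the number of white vertices by at most $1-(1-1/r)j/L$. Every vertex is adjacent to a stop of the optimal tour, so $n\le L\Delta$.

If $j=r$, it follows that $s\le 1+L\ln\Delta/(r-1)$. If $j=L$, it follows that $s\le1+\ln\Delta/\ln r$. In both cases $j+7\le 4.5L$, and $\ln r>4.5$. Substituting gives the bound. □

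**Implementation Issues:** There are at most $n\Delta^{r-1}$ walks to examine in an iteration. Taking $r=\max(100,\lceil\ln\Delta\rceil+1)$ gives ratio $\ln\Delta+21$ in time $\Delta^{O(\log\Delta)}n^{O(1)}$.

## 3 Algorithm II

We now replace the exhaustive search in Step 1 by calls to an algorithm for Clique.

**Theorem 3.1** *If Clique has a randomized fixed-parameter algorithm, then the traveling tourist problem has a randomized polynomial time algorithm with ratio $(1+o(1))\ln\Delta+13$. The $o(1)$ term tends to zero effectively as $n$ grows.*

*Proof:* We show how to choose one walk in Step 1 in time $f(r)n^{O(1)}$, for a computable $f$, with failure probability at most $1/(3n)$. We may take $f$ to be increasing and time constructible. We then run Algorithm I, with at most $n$ iterations per guess, using the largest $r\ge 100$ for which $f(r)\le n$ (or $r=100$ if there is none). Theorem 2.1 gives the result.

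Let $Y\ge1$ be the largest yield. We try all values $\pi=2^{-i}\ge1/(4n)$ and keep the best walk found. So we may assume that $1/(4Y)<\pi\le1/(2Y)$.

Draw $M=O(r^3\log n)$ independent samples, each containing every white vertex independently with probability $\pi$. A walk of yield $y$ *misses* a sample, meaning that it sees none of its vertices, with probability $(1-\pi)^y$. There are at most $n^r$ walks. By Hoeffding's inequality, with probability at least $1-1/(6n)$, the fraction of samples missed by every walk is within $1/(20r)$ of its expectation. If $y<(1-1/r)Y$, then
$$(1-\pi)^y-(1-\pi)^Y\ \ge\ (1-\pi)^Y\big((1-\pi)^{-Y/r}-1\big)\ \ge\ \frac12\cdot\frac{\pi Y}{r}\ >\ \frac1{8r}.$$
Therefore a walk that misses the fewest samples has yield at least $(1-1/r)Y$.

To find such a walk, divide the samples into $O(r^3)$ blocks of at most $\lceil\log_2n\rceil$ samples each. Introduce the following variables:

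* the stops $v_1,\dots,v_j$;
* for each $i$ and each block $b$, the set $z_{i,b}$ of samples in block $b$ that are not missed by $v_1,\dots,v_i$;
* for each block $b$, the number $c_b$ of samples in the first $b$ blocks that the walk misses.

Each variable has at most $2n+M$ values. We require that consecutive stops be adjacent, that $z_{i,b}$ be computed correctly from $z_{i-1,b}$ and $v_i$, and that $c_b$ be computed correctly from $c_{b-1}$ and $z_{j,b}$. We also require the last counter to be at most a given bound. These are $k=O(r^4)$ constraints, each on at most three variables.

Form a graph with one vertex for each pair consisting of a constraint and an assignment to its variables that satisfies it. Join two vertices if their constraints differ and their assignments are consistent. The $k$-cliques of this graph correspond to the solutions.

We find the least feasible bound and then fix the stops one at a time. This takes polynomially many calls to the Clique algorithm, and repetition reduces their total error to $1/(6n)$. □

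## 4 Dominating a Subset of Vertices

In this section we are given a nonempty set $S$ of vertices in a connected graph, and we want a smallest connected set that dominates $S$. Let $OPT_S$ be its size, and let $\delta=\max_v|N[v]\cap S|$.

A tourist pays each time she passes through a junction, whereas a tree pays for it once. We exploit this by choosing a few junctions first, and then using only dominators that are next to them.

**Step 1.** Find $x\ge0$ minimizing $\sum_v x_v$ subject to $\sum_{v\in N[u]}x_v\ge1$ for all $u\in S$. Let $\tau$ be the minimum, and let $\epsilon=1/(H(\delta)+1)$.

**Step 2.** Start with $J=\emptyset$. Call a vertex *far* if $J$ does not dominate it. Let $\mu$ be the $x$-weight of all far vertices, and let $\mu_u$ be the $x$-weight of the far vertices in $N[u]$. While some $u\in S$ has $\mu_u\ge\max(\epsilon,\mu/\tau)$, add $u$ to $J$.

**Step 3.** Greedily dominate $S$ by a set $A$ of vertices that are not far. Output $A$ together with the vertices of a 2-approximate Steiner tree for $J$.

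**Theorem 4.1** *The output is connected, dominates $S$, and has size at most $\big(H(\delta)+2\ln(H(\delta)+1)+6\big)\cdot OPT_S$.*

*Proof:* We have $1\le\tau\le OPT_S$. Each addition to $J$ lowers $\mu$ by at least $\max(\epsilon,\mu/\tau)$. After $\lceil\tau\ln(1/\epsilon)\rceil$ additions we have $\mu\le\epsilon\tau$, and at most $\tau$ more can follow. Thus $|J|\le\tau\ln(1/\epsilon)+\tau+1$.

The first addition always takes place, and it lowers $\mu$ by at least 1. So at the end $\theta=\max(\epsilon,\mu/\tau)$ is less than 1, and $\mu_u<\theta$ for all $u\in S$. Delete the far vertices from $x$ and divide by $1-\theta$. This gives a fractional cover of value $(\tau-\mu)/(1-\theta)\le\tau/(1-\epsilon)$. Hence $A$ exists, and
$$|A|\le H(\delta)\tau/(1-\epsilon)=(H(\delta)+1)\tau .$$

The optimal solution dominates $J$, so some tree with at most $OPT_S-1+|J|$ edges spans $J$. Our tree therefore has at most $2\,OPT_S+2|J|-1$ vertices. Every vertex of $A$ is in $J$ or adjacent to $J$, so the output is connected. Adding the two bounds proves the theorem. □

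## 5 Lower Bounds

Throughout this section, $\Gamma$ is a graph on $N$ vertices and $4\le k\le\ln\ln N$. We assume that $N$ exceeds a sufficiently large absolute constant. We put
$$\lambda=\lceil\ln N\rceil,\qquad K=\binom k2 .$$
All constants hidden by $O(\cdot)$ are absolute, including those in exponents.

### 5.1 From Clique to Label Cover

A *label cover* instance is a bipartite multigraph in which each left vertex has its own set of labels, and the right vertices share a label set $\Sigma$. Each edge $e$ carries a map $\pi_e$ from the labels of its left end to $\Sigma$. A labeling assigns labels to all right vertices and to some left vertices. It *satisfies* $e$ if the left end is labeled and $\pi_e$ sends that label to the label of the right end.

We need an instance with very few vertices, very small soundness, and label sets of fixed polynomial size. We begin with low-degree testing.

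Let $F$ be the field with $p$ elements, $p$ prime. For $f:F^d\to F^M$ and $R\subseteq F^d$, define
$$\mathrm{agr}(f,R)=\mathop{\mathbb E}_{x,x'\in F^d}\ \max_g\ \Pr_{z\in F}\big[x+zx'\in R\ \text{ and }\ f(x+zx')=g(z)\big].$$
Here $g:F\to F^M$ ranges over polynomial maps of degree at most $d$. This quantity is monotone and subadditive in $R$.

We use the following consequence of Theorem 1.5 of Harsha, Kumar, Saptharishi and Sudan [11]. The degenerate lines with $x'=0$ have probability at most $1/p$, and are absorbed in the constant.

**Theorem 5.1 ([11])** *There is an absolute constant $c_0$ with the following property. Let $0<\eta<1$ and $p\ge(2d/\eta)^{c_0}$. If $f:F^d\to F$ has $\mathrm{agr}(f,F^d)\ge\eta$, then some polynomial of total degree at most $d$ agrees with $f$ on at least an $\eta/2$ fraction of $F^d$.*

**Lemma 5.2** *There is an absolute constant $c_1$ with the following property. Let $0<\eta<1$ and $p\ge(2dM/\eta)^{c_1}$. For every $f:F^d\to F^M$ there is a list $\mathcal L$ of at most $32/\eta^2$ polynomial maps of degree at most $d$ such that the set $R$ of points where $f$ agrees with no member of $\mathcal L$ has $\mathrm{agr}(f,R)\le\eta$.*

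*Proof:* Let $\theta=\eta/(2M)$. For each coordinate $i$, let $\mathcal L_i$ consist of the polynomials of degree at most $d$ that agree with $f_i$ on at least a $\theta/4$ fraction of the points. Distinct polynomials agree on at most a $d/p$ fraction. Inclusion-exclusion therefore gives $|\mathcal L_i|\le8/\theta$.

Let $R_i$ be the set where $f_i$ agrees with no member of $\mathcal L_i$. We claim that $\mathrm{agr}(f_i,R_i)<\theta$. If not, replace $f_i$ by $x_1^{d+1}$ outside $R_i$ and apply Theorem 5.1. Some polynomial of degree at most $d$ agrees with the new function on a $\theta/2$ fraction of the points. The agreements outside $R_i$ account for at most $(d+1)/p\le\theta/4$. So this polynomial belongs to $\mathcal L_i$ and agrees with $f_i$ somewhere in $R_i$, a contradiction.

To each point $x$ outside $\bigcup_iR_i$ assign a *type* $\gamma\in\mathcal L_1\times\dots\times\mathcal L_M$ with $\gamma(x)=f(x)$. Let $\mathcal L$ consist of the types assigned to at least an $\eta^2/32$ fraction of $F^d$, and call the other types *rare*. Every point of $R$ lies in some $R_i$ or has a rare type. The sets $R_i$ contribute at most $M\theta=\eta/2$ to $\mathrm{agr}(f,R)$.

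Now consider a random line. Except with probability $M(8/\theta)^2d/p$, distinct members of each $\mathcal L_i$ have distinct restrictions to it. Suppose this holds, and fix a univariate map $g$ of degree at most $d$. At most one type restricts to $g$. At a point of any other type, $g$ can agree with $f$ only if some $g_i$ meets a member of $\mathcal L_i$ whose restriction is not $g_i$. This happens for at most $M(8/\theta)d$ values of $z$. For large $c_1$, these two exceptions contribute at most $\eta/4$ in total.

It remains to bound $\mathbb E\max_\gamma w_\gamma$ over the rare types, where $w_\gamma$ is the fraction of the line that has type $\gamma$. The points of a random line are uniform and pairwise independent. Hence
$$\Big(\mathbb E\max_\gamma w_\gamma\Big)^2\le\sum_\gamma\mathbb E\,w_\gamma^2\le\frac{\eta^2}{32}+\frac1p\le\frac{\eta^2}{16}.$$
The three contributions add up to at most $\eta$. □

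We next express the existence of a clique by one polynomial identity. Fix an integer $c\ge\max(24,4c_1)$ and a prime $p$, and set
$$h=\lambda^c,\qquad h^2\le p\le2h^2,\qquad m=\lceil\ln N/\ln h\rceil,\qquad d=\lceil\log_2(\lambda^3h)\rceil .$$
Then $m\le\lambda$, $p^m\le(Nh)^3\le N^4$, and $k\le d=O(\log\lambda)$. Identify the vertices of $\Gamma$ with distinct points of $I^m$, where $I=\{0,\dots,h-1\}\subset F$.

Let $P_0$ be the polynomial in $2m$ variables, of degree less than $h$ in each, that is 0 on pairs of adjacent vertices and 1 elsewhere on $I^{2m}$. For $i\in[2m]$, let $P_i=\prod_{b\in I}(x_i-b)$. The norm of the extension of $F$ of degree $2m+1$ is a form $\nu$ of degree $2m+1$ whose only zero in $F^{2m+1}$ is the origin. Put $P=\nu(P_0,\dots,P_{2m})$.

Then $\deg P\le6\lambda^2h$. For $y,y'\in F^m$, we have $P(y,y')=0$ exactly when $y$ and $y'$ are adjacent vertices of $\Gamma$. The extension field and the table of values of $P$ can be computed by brute force in time $p^{O(m)}=N^{O(1)}$.

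Choose distinct elements $t_{ij}\in F$ for $1\le i<j\le k$. Let $\varphi,\psi:F\to F^d$ be the curves of degree less than $K$ with $\varphi(t_{ij})=e_i$ and $\psi(t_{ij})=e_j$, where the $e_i$ are the unit vectors. Let
$$Z(t)=\prod_{i<j}(t-t_{ij}),\qquad \chi(t)=(t,t^2,t^4,\dots,t^{2^{d-1}}).$$
For polynomial maps $X:F^d\to F^m$ and $Y:F^d\to F$, consider the equation
$$P\big(X(\varphi(t)),X(\psi(t))\big)=Z(t)\,Y(\chi(t)).\tag{1}$$

**Lemma 5.3** *If $\Gamma$ has a $k$-clique, then some linear $X$ and some $Y$ of degree at most $d$ satisfy (1) for all $t$. Otherwise, any $X$ and $Y$ of degree at most $d$ satisfy (1) for at most $\lambda^4h$ values of $t$.*

*Proof:* Given a clique, let $X$ be a linear map that sends $e_1,\dots,e_k$ to its vertices. The left side of (1) vanishes at every $t_{ij}$ and has degree less than $6\lambda^2hK\le2^d$. So it equals $Z(t)$ times a polynomial of degree less than $2^d$. Writing exponents in binary expresses that polynomial as $Y(\chi(t))$ with $Y$ multilinear.

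For the second claim, both sides of (1) have degree at most $\lambda^4h$ in $t$. If they agree at more points than this, they are identical. Substituting $t=t_{ij}$ then shows that $X(e_1),\dots,X(e_k)$ are pairwise adjacent vertices. □

The label cover instance is as follows.

* The right vertices are the points of $F^d$, and $\Sigma=F^{m+1}$.
* The left vertices are the triples $a=(t,u,v)\in F\times F^d\times F^d$. Let $\Phi_a:F^5\to F^d$ be the linear map that sends the unit vectors $b_1,\dots,b_5$ to $\varphi(t),\psi(t),\chi(t),u,v$.
* A label for $a$ is a pair $\alpha=(X',Y')$, where $X':F^5\to F^m$ is linear, $Y':F^5\to F$ has degree at most $d$, and $P(X'(b_1),X'(b_2))=Z(t)Y'(b_3)$.
* For each $s\in F^5$ with $s_4\ne0$ there is an edge from $a$ to $\Phi_a(s)$, carrying the map $\alpha\mapsto\alpha(s)$.

All left degrees are equal. So are all right degrees, because $t,v,s$ and the right end determine $u$. There are $T=p^{2d+1}$ left vertices, with $\lambda\le T\le N$, and at most $p^{2d+6}=e^{O(\log^2\lambda)}$ edges. We have $|\Sigma|\le N^5$. A left vertex has at most $p^{5m}p^{(d+1)^5}\le N^{21}$ labels. This last bound is the reason for requiring $X'$ to be linear.

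**Lemma 5.4** *If $\Gamma$ has a $k$-clique, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $2\lambda^{-6}$ fraction of them.*

*Proof:* Given a clique, take $f=(X,Y)$ from Lemma 5.3. Label each right vertex $x$ by $f(x)$, and each left vertex $a$ by $f\circ\Phi_a$.

Now suppose there is no clique. Consider a labeling with left labels $\alpha_a$ and right labels $f$. Apply Lemma 5.2 with $M=m+1$ and $\eta=\lambda^{-6}$ to get $\mathcal L$ and $R$. We bound the probability that $a$ is labeled and $\alpha_a(s)=f(\Phi_a(s))$, for uniform $a$ and uniform $s\in F^5$. Dropping the condition $s_4\neq0$ changes this probability by at most $1/p$.

First consider agreements with $\Phi_a(s)\in R$. Generate $s$ as $s'+zs''$, with $s',s'',z$ independent and uniform. With probability at least $1-2/p$, the vectors $(s'_4,s'_5)$ and $(s''_4,s''_5)$ are linearly independent. In that case $(\Phi_a(s'),\Phi_a(s''))$ is uniform in $F^d\times F^d$, over the choice of $u$ and $v$. The map $z\mapsto\alpha_a(s'+zs'')$ has degree at most $d$. So these agreements have probability at most $\eta+2/p$.

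Any other agreement has $\alpha_a(s)=\gamma(\Phi_a(s))$ for some $\gamma\in\mathcal L$. Fix $\gamma$. If $\alpha_a\ne\gamma\circ\Phi_a$, this equality has probability at most $d/p$ over $s$. If $\alpha_a=\gamma\circ\Phi_a$, then $\gamma$ satisfies (1) at $t$. By Lemma 5.3, this has probability at most $\lambda^4h/p\le\lambda^4/h$ over $t$.

The total is at most $\eta+3/p+32\lambda^{12}(d/p+\lambda^4/h)\le2\lambda^{-6}$. □

### 5.2 Hardness Result for Set Cover

Let $q=\lceil\sqrt\lambda\rceil$ and $D=25q\lambda$. A map into $[q]$ *avoids* a partial map $\omega$ if it differs from $\omega$ at every point of the domain of $\omega$. We include a proof of the next lemma because the exponent of its running time matters.

**Lemma 5.5** *In time $N^{O(1)}$ we can construct a family $\mathcal F$ of maps $\Sigma\to[q]$, with $\ln|\mathcal F|\le25\lambda+O(\sqrt\lambda\log^2\lambda)$, such that every partial map $\Sigma\to[q]$ defined on at most $D$ points is avoided by some member of $\mathcal F$.*

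*Proof:* Let $W=\{0,\dots,\lambda^5-1\}$ and $w=\lceil\lambda/\ln\lambda\rceil$. We first construct a family $\mathcal F_0$ of maps $W\to[q]$ that handles the partial maps defined on at most $w$ points. There are at most $(\lambda^5q+1)^w=e^{O(\lambda)}$ such partial maps. A random map avoids each of them with probability at least $(1-1/q)^w\ge e^{-w/(q-1)}$. By the method of conditional expectations, we can find a map that avoids at least this fraction of those not yet handled. Repeating gives $|\mathcal F_0|\le O(\lambda)\,e^{w/(q-1)}$.

Number the elements of $\Sigma$ by integers up to $N^5$, and let $g=\lceil D/w\rceil=O(\sqrt\lambda\log\lambda)$. A member of $\mathcal F$ is specified by a prime $\rho\le\lambda^5$, a division of $W$ into $g$ possibly empty intervals, and one member of $\mathcal F_0$ for each interval. It reduces its argument modulo $\rho$ and applies the map of the interval in which the residue falls. Thus
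$$\ln|\mathcal F|\le O(g\log\lambda)+\frac{D+w}{q-1}\le25\lambda+O(\sqrt\lambda\log^2\lambda).$$

Given at most $D$ points, the product of their differences has at most $5D^2\log_2N=O(\lambda^4)$ prime factors. So some prime $\rho\le\lambda^5$ gives them distinct residues. Some division places at most $w$ of these residues in each interval, and $\mathcal F_0$ handles each interval. □

**Theorem 5.6** *In time $N^{O(1)}$ we can construct a set cover instance $(U,\mathcal S)$ and an integer $T\ge\lambda$, with $|\mathcal S|\le N^{22}$ and $\ln|U|\le25\lambda+O(\sqrt\lambda\log^2\lambda)$, such that the following holds. If $\Gamma$ has a $k$-clique, then $T$ sets cover $U$. Otherwise, every cover has at least $(25\lambda-1)T$ sets.*

*Proof:* A *test* is a sequence $(e_1,\dots,e_q)$ of edges of the label cover instance, not necessarily distinct, that have the same right end. Let $a_i$ denote the left end of $e_i$. There are $e^{O(q\log^2\lambda)}$ tests.

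The elements of $U$ are the pairs consisting of a test and a map $\zeta\in\mathcal F$. There is one set for each left vertex $a$ and each label $\alpha$ of $a$. It contains an element if, for some $i$, we have $a_i=a$ and $\zeta(\pi_{e_i}(\alpha))=i$. The size bounds follow.

A labeling that satisfies all edges selects $T$ sets. Consider an element whose test has right label $\sigma$. It is covered by the set selected at $a_i$, where $i=\zeta(\sigma)$.

Now suppose there is no clique, and consider a cover with $\mu T$ sets. Let $\Lambda(a)$ be the set of labels that it uses at $a$. Call a test *light* if $\sum_i|\Lambda(a_i)|\le D$.

In a light test, two of the sets $\pi_{e_i}(\Lambda(a_i))$ must intersect. Otherwise we could define a partial map on at most $D$ points by sending the $i$th set to $i$. A map $\zeta\in\mathcal F$ that avoids it would give an uncovered element.

Suppose a $\beta$ fraction of the tests are light. Then there are $i\ne j$ such that at least a $\beta/q^2$ fraction of the tests are light and have their $i$th and $j$th sets intersecting.

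Label each left vertex $a$ by a random member of $\Lambda(a)$, if there is one. Independently, let each right vertex choose a random incident edge and a random label from the list at its left end, and take the image of that label. If the list is empty, it takes an arbitrary label. A random edge, together with the edge chosen by its right end, is distributed like $(e_i,e_j)$. So the expected fraction of satisfied edges is at least $\beta/(q^2D^2)$. Lemma 5.4 now gives $\beta=O(\lambda^{-2})$.

In a random test, each $a_i$ is uniform. Therefore
$$q\mu=\mathbb E\sum_i|\Lambda(a_i)|\ge(1-\beta)D,$$
and so $\mu\ge25\lambda-1$. □

**Remark:** For a large absolute constant $C$, an algorithm with ratio $\ln|U|-C\sqrt{\ln|U|}\,(\ln\ln|U|)^2$ on large universes distinguishes the two cases. Instances of Clique with $k>\ln\ln N$ can be solved by brute force in time depending only on $k$. This proves the statement about set cover in Section 1.1.

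### 5.3 Hardness Result for the Traveling Tourist

The idea is to make the tourist collect each set in $K$ pieces, and to charge her one extra step whenever she changes sets. The pieces fit together only if they describe a clique. If she leaves early, the extra step is shared among fewer pieces. If she stays longer, she collects pieces that overlap.

**Lemma 5.7** *In time $N^{O(1)}$ we can construct a set $\Omega$ of size $\lambda^{O(1)}$ and a family of at most $N^3$ subsets of $\Omega$, called pieces, such that the following holds. If $\Gamma$ has a $k$-clique, then $K$ distinct pieces cover $\Omega$. Otherwise, for every $t\geq 1$, any $t$ pieces cover at most a*
$$(1-k^{-4})\,\frac{t+1}{K+1}$$
*fraction of $\Omega$.*

*Proof:* Give each vertex $y$ of $\Gamma$ a binary word $(y[1],\dots,y[\ell])$, with $\ell=O(\lambda^2)$, so that distinct words differ in at least $\ell/4$ positions. A Reed-Solomon code concatenated with a Hadamard code does this. Let
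$$\Omega=\{(i,b,j_0,j_1):\ i\in[k],\ b\in[\ell],\ j_0,j_1\in[k]\setminus\{i\}\}.$$
For $j\ne i$, let $B(i,j,y)$ consist of the points $(i,b,j_0,j_1)$ with $j_{y[b]}=j$. For each $i<j$ and each ordered pair $(y,y')$ of adjacent vertices, there is a piece $B(i,j,y)\cup B(j,i,y')$. We have $|\Omega|=k\ell(k-1)^2$, and each piece has size $2\ell(k-1)=|\Omega|/K$.

For fixed $i$ and $y$, the sets $B(i,j,y)$ partition the points with first coordinate $i$. So the $K$ pieces given by the edges of a clique cover $\Omega$.

Suppose there is no clique, and take any $K$ pieces. If two of them have the same index pair $(i,j)$, they share the $\ell$ points $(i,b,j,j)$. Otherwise every index pair occurs once. Since there is no clique, some index $i$ then occurs in sets $B(i,j,y)$ and $B(i,j',y')$ with $j\neq j'$ and $y\ne y'$. These sets share a point for every $b$ with $y[b]\ne y'[b]$. In either case two pieces overlap in at least $\ell/4\ge|\Omega|/k^4$ points. This proves the bound for $t=K$.

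For $t<K$, the covered fraction is at most
$$\frac tK\le\Big(1-\frac1{K^2}\Big)\frac{t+1}{K+1},$$
and $K^2\le k^4$. For $t>K$, the claimed bound is at least 1, because $k^4\ge K+2$. □

**Theorem 5.8** *In time $N^{O(1)}$ we can construct a graph $G$ on $n\ge\lambda$ vertices and an integer $L$ such that the following holds. If $\Gamma$ has a $k$-clique, then $OPT\le L$. Otherwise, $OPT>\big(1+\frac1{2k^4}\big)L\ln n$.*

*Proof:* Take $(U,\mathcal S)$ and $T$ from Theorem 5.6, and take the pieces from Lemma 5.7. The graph $G$ has three kinds of vertices.

* For each $S\in\mathcal S$ and each piece $Q$ there is a *viewpoint* $(S,Q)$. Viewpoints with the same $S$ are pairwise adjacent.
* There is one *hub*, adjacent to all viewpoints.
* For each $(u,\omega)\in U\times\Omega$ there is a *monument*, adjacent to the viewpoints $(S,Q)$ with $u\in S$ and $\omega\in Q$.

There are no other edges. We have $n\le1+N^{25}+|U||\Omega|$, so
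$$\ln n\le25\lambda+O(\sqrt\lambda\log^2\lambda).$$
Let $L=(K+1)T$.

Suppose $\Gamma$ has a $k$-clique. Take $T$ sets that cover $U$ and pieces $Q_1,\dots,Q_K$ that cover $\Omega$. For each of these sets $S$ in turn, walk from the hub through $(S,Q_1),\dots,(S,Q_K)$ and back to the hub. This closed walk has length $L$ and sees every vertex.

Suppose there is no clique, and consider any tour. Every monument is adjacent to a viewpoint on the tour. This includes a monument that is itself a stop, since the next stop is a viewpoint. So for each $\omega\in\Omega$, the sets $S$ for which the tour visits some $(S,Q)$ with $\omega\in Q$ form a cover of $U$. There are at least $(25\lambda-1)T$ of them.

In particular, the tour visits viewpoints of more than one set, so it has stops that are not viewpoints. Divide its stops at viewpoints into maximal consecutive runs, of lengths $t_1,t_2,\dots$. Each run belongs to a single set $S$. Let $\kappa_i$ be the fraction of $\Omega$ covered by the pieces of the $i$th run. Averaging over $\omega$ gives
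$$\sum_i\kappa_i\ge(25\lambda-1)T .$$
Each run is followed by a stop that is not a viewpoint. By Lemma 5.7, the length of the tour is therefore at least
$$\sum_i(t_i+1)\ \ge\ \frac{K+1}{1-k^{-4}}\sum_i\kappa_i\ \ge\ (1+k^{-4})(25\lambda-1)L .$$
Since $k\le\ln\lambda$, the term $\lambda/k^4$ dominates $\sqrt\lambda\log^2\lambda$. Hence this length exceeds $(1+\frac1{2k^4})L\ln n$. □

**Theorem 5.9** *If the traveling tourist problem has a polynomial time algorithm with ratio $(1+o(1))\ln n$, then FPT = W[1]. It has a randomized polynomial time algorithm with this ratio if and only if Clique has a randomized fixed-parameter algorithm.*

*Proof:* Suppose we have such an algorithm, with threshold function $n_0$. Let $(\Gamma,k)$ be an instance of Clique, where we may assume $k\ge4$.

If $N$ is below our absolute constant, or $k>\ln\ln N$, or $\lambda<n_0(2k^4)$, then $N$ is bounded by a computable function of $k$. In that case we use brute force.

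Otherwise we construct $G$ and $L$ as in Theorem 5.8. We answer yes exactly when $G$ is connected and the algorithm returns a tour of length at most $(1+\frac1{2k^4})L\ln n$. This is a fixed-parameter algorithm for Clique, and it is deterministic if the approximation algorithm is.

The converse for randomized algorithms is Theorem 3.1. □

**Remark:** The proof also bounds the cost of look-ahead. For fixed $k$, ratio $(1+\frac1{2k^4})\ln n$ in time $O(n^a)$, with $a\geq 1$, gives an algorithm for $k$-Clique with running time $N^{O(a)}$. If $k$-Clique requires time $N^{\Omega(k)}$, then ratio $(1+\epsilon)\ln n$ requires time $n^{\Omega(\epsilon^{-1/4})}$. Algorithm I takes time $n^{O(1/\epsilon)}$, and we leave the exact exponent open.

**Remark:** The lower bound also holds if the tourist need not return to her starting point. For an open walk, the count in Theorem 5.8 loses only two edges.
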